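\documentclass[runningheads,a4paper]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\eps}{\ensuremath{\epsilon}}
\newcommand{\bp}{{\bf p}}
\newcommand{\bq}{{\bf q}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}

\begin{document}

\mainmatter

\title{Supports can be Traded in Well-Supported Nash Equilibria of Win-Lose Games above 1/2}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Supports can be Traded in Well-Supported Nash Equilibria}
\institute{}
\maketitle

\renewcommand{\theenumi}{(\alph{enumi})}
\renewcommand{\labelenumi}{(\alph{enumi})}

\begin{abstract}
Anbalagan, Norin, Savani and Vetta~\cite{ANSV13} built win-lose games in which,
for $\eps<\frac23$, the two supports of an $\eps$-well-supported Nash
equilibrium cannot both be small. We ask how the randomization can be divided
between the players. For win-lose games with $m$ rows and arbitrarily many
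columns, and for fixed $\frac12<\eps<\frac23$, we answer this up to a constant
factor: supports of cardinalities $k,\ell\ge 2$ suffice in every such game if
and only if $k\cdot\ell=\Omega(\log m)$. In particular, the worst-case support
size is $\Theta(\sqrt{\log m})$, and the construction of~\cite{ANSV13} is
optimal as a function of the number of rows. Both ends of the interval are
thresholds. Below $\frac12$, known examples rule out any such trade. At
$\frac23$, we show that a product of order $\log m/\log\log m$ is enough when
$k,\ell\ge 3$; the main tool is an extremal theorem on digraphs without short
cycles. We also prove that every win-lose game has a $\frac12$-well-supported
equilibrium in which a prescribed player uses at most two strategies. In
contrast, for each $\eps<\frac13$, there are $n\times n$ win-lose games in which
both supports of every $\eps$-approximate equilibrium have cardinality
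$\Omega(\log n)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Finding a Nash equilibrium of a bimatrix game is
PPAD-complete~\cite{DGP09,CDT09}, and two relaxations of the problem have become
standard. In an \emph{$\eps$-approximate Nash equilibrium} ($\eps$-Nash),
neither player can raise her expected payoff by more than $\eps$. An
\emph{$\eps$-well-supported Nash equilibrium} ($\eps$-WSNE) applies this test to
each pure strategy that a player uses, and so it is the more demanding notion.

The supports of these equilibria have been studied for a long time. With payoffs
in $[0,1]$ and $n$ strategies per player, sampling produces supports of
cardinality $O(\log n/\eps^2)$ for both notions~\cite{Alt94,LMM03,KS10}. Feder,
Nazerzadeh and Saberi~\cite{FNS07}, building on Alth\"ofer~\cite{Alt94}, showed
that $\Omega(\log n)$ is necessary when $\eps<\frac12$. From $\frac12$ onwards
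the two notions behave differently. Two strategies per player are enough for a
$\frac12$-Nash equilibrium~\cite{DMP09}. For $\eps$-WSNE, Anbalagan, Norin,
Savani and Vetta~\cite{ANSV13} proved a lower bound of
$\Omega(\sqrt[3]{\log n})$ for every $\eps<\frac23$. Their bound holds in
\emph{win-lose} games, where all payoffs are $0$ or $1$. Later, Anbalagan et
al.~\cite{AHLNVW15} ruled out supports of constant size for every $\eps<1$.

These lower bounds say that the two supports cannot be small \emph{at the same
time}. They leave open whether a player can keep her own strategy simple if her
opponent is willing to randomize more. The known ways of finding a
$\frac12$-WSNE of a win-lose game~\cite{KS10,CDFFJS15} do not decide this, since
they may return optimal strategies of zero-sum games for both players. So can
one support be traded against the other, and at what rate?

The games of~\cite{ANSV13} suggest how the answer should be measured. They are
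far from square: the rows are the $m$ nodes of a tournament, and the columns are
all sets of $k$ nodes. The cube root arises when the bound is expressed in terms
of the number of columns. We use the number of rows instead, and place no limit
on the number of columns. Since the players can be exchanged, one may think of
$m$ as the smaller dimension of the game.

\subsection{Our Results}

All of our results concern win-lose games. Let the row player use at most $k$
strategies and the column player at most $\ell$. Our main result,
Theorem~\ref{thm:main}, applies to fixed $\frac12<\eps<\frac23$ and to all
$k,\ell\ge2$. It says that, up to a constant factor, only the product matters:
such an $\eps$-WSNE exists in every game with $m$ rows if and only if
$$k\cdot\ell=\Omega(\log m).$$
Thus either player can be held to two strategies if the other is allowed
$O(\log m)$. When the two are treated equally, the worst-case support size is
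$\Theta(\sqrt{\log m})$. The lower bound is the construction of~\cite{ANSV13}
with different parameters; our contribution is the matching upper bound. For
$n\times n$ win-lose games and $\eps>\frac12$, it improves the bound of
$O(\log n)$ in~\cite{KS10} to $O(\sqrt{\log n})$.

On the way we prove Theorem~\ref{thm:two}: there is always a $\frac12$-WSNE in
which a prescribed player uses at most two strategies. By comparison, if both
players are held to two strategies then no $\eps<1$ can be
guaranteed~\cite{ANSV13}.

It was observed in~\cite{ANSV13} that the method of that paper stops at
$\frac23$. We show that the logarithmic bound on the product stops there too. By
Theorem~\ref{thm:twothirds}, a product of order $\log m/\log\log m$ guarantees a
$\frac23$-WSNE, provided $k,\ell\ge3$. The proof rests on
Theorem~\ref{thm:triangle}, which implies that a digraph with no cycle of length
at most three, in which every $K$ vertices have a common out-neighbour, has
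$K^{\Omega(K)}$ vertices. If triangles are allowed then $2^{O(K)}$ vertices
suffice~\cite{Erd63}.

Finally, we consider $\eps<\frac12$. Here the games of~\cite{Alt94,FNS07} show
that either player can be forced to use a large support, whatever the other
does. They do not force both players to do so in the same game.
Theorem~\ref{thm:both} shows that a single $n\times n$ game can force both
supports to have cardinality $\Omega(\log n)$ when $\eps<\frac13$. This holds
even for $\eps$-Nash equilibria, and for that notion the constant $\frac13$ is
best possible.

\section{A Tight Trade-off between the Supports for $\frac12<\eps<\frac23$}
\label{sec:main}

A \emph{win-lose game} is given by two $m\times n$ matrices $A$ and $B$ with
entries in $\{0,1\}$, the payoffs of the row player and the column player. A
pair of mixed strategies $(\bp,\bq)$ is an \emph{$\eps$-WSNE} if each pure
strategy in either support earns within $\eps$ of a best response against the
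opposing mixed strategy. It has \emph{type $(k,\ell)$} if the support of $\bp$
has cardinality at most $k$ and the support of $\bq$ has cardinality at most
$\ell$.

We call $(k,\ell)$ \emph{$(\eps,m)$-sufficient} if every win-lose game with at
most $m$ rows, and any number of columns, has an $\eps$-WSNE of type $(k,\ell)$.
Matching pennies shows that this requires $k,\ell\ge2$ whenever $\eps<1$ and
$m\ge2$. Logarithms are natural unless a base is shown.

\begin{theorem}\label{thm:main}
Let $k,\ell\ge2$ be integers.
\begin{enumerate}
\item For each $\frac12<\eps<1$ there is a constant $\kappa$, depending only on
$\eps$, such that $(k,\ell)$ is $(\eps,m)$-sufficient whenever $m\ge2$ and
$k\ell\ge\kappa\log m$.
\item There is an absolute constant $m_0$ such that $(k,\ell)$ is not
$(\eps,m)$-sufficient whenever $\eps<\frac23$, $m\ge m_0$ and $k\ell\le\log m$.
\end{enumerate}
\end{theorem}

As in~\cite{ANSV13}, we view the game as a bipartite digraph $G$ on the set $R$
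of rows and the set $C$ of columns. It has an arc $(r,c)$ when $B_{rc}=1$ and an
arc $(c,r)$ when $A_{rc}=1$. A vertex $v$ \emph{covers} $w$ if $(w,v)$ is an
arc, that is, if $v$ earns $1$ against $w$. We write $u(v,\bx)$ for the payoff
of $v$ against a mixed strategy $\bx$ of the opponent. This is the probability
that $\bx$ gives to the vertices covered by $v$.

We will also need the \emph{two-step digraph} $D$. Its vertex set is $R$, and
$(r,r')$ is an arc if some column covers $r$ and is covered by $r'$. Loops are
allowed, and count as cycles of length one. The sets of in-neighbours and
out-neighbours of $r$ are denoted by $N^-(r)$ and $N^+(r)$. All cycles are
directed.

We deal with the lower bound first. It uses the following case of the bipartite
Caccetta-H\"aggkvist problem.

\begin{theorem}[\cite{ANSV13}; see also \cite{SS18}]\label{thm:CH}
A bipartite digraph with $L>0$ vertices on each side, in which every vertex has
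in-degree greater than $L/3$, has a cycle of length at most four.
\end{theorem}

\noindent{\tt The Construction.}\\
Let $K=\lfloor\log m\rfloor$ and take a random tournament on $m$ nodes. The
probability that some set of $K$ nodes is not dominated by another node is at
most
$$m^K\left(1-2^{-K}\right)^{m-K}\le
\exp\left(\log^2m-(m-\log m)\cdot m^{-\log2}\right).$$
For large $m$ this is less than $1$. So there is a tournament $T$ in which every
set of at most $K$ nodes is dominated. Following~\cite{ANSV13}, let $G_k(T)$
have a row for each node and a column for each set of $k$ nodes. A column covers
its own elements, and a row covers the columns that it dominates in $T$.

\begin{lemma}\label{lem:lower}
If $k\ell\le\log m$ and $\eps<\frac23$, then $G_k(T)$ has no $\eps$-WSNE of type
$(k,\ell)$.
\end{lemma}
\begin{proof}
If $(r,r')$ is an arc of $D$, then $r'$ dominates $r$ in $T$. Hence $D$ has no
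loop or digon, and $G_k(T)$ has no closed walk of length two or four.

Suppose $(\bp,\bq)$ is an $\eps$-WSNE of type $(k,\ell)$. Some column contains
the support of $\bp$. The columns in the support of $\bq$ involve at most
$k\ell\le K$ nodes, so some row covers all of them. Both best response payoffs
are therefore $1$, and every strategy in either support earns more than
$\frac13$. This last property survives a small perturbation, so we may take all
probabilities to be multiples of $1/L$. Replace each vertex of probability $j/L$
by $j$ copies. By Theorem~\ref{thm:CH}, the resulting digraph has a cycle of
length at most four. It projects to a closed walk of the same length in
$G_k(T)$, a contradiction.\qed
\end{proof}

For the upper bound we reverse this construction. We will show that \emph{every}
game without an $\eps$-WSNE of type $(k,\ell)$ contains, inside its two-step
digraph, an approximate version of $T$.

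Fix $\frac12\le\eps<1$ and $k,\ell\ge2$, and call a game \emph{hard} if it has
no $\eps$-WSNE of type $(k,\ell)$. A mixed strategy is \emph{small} if it obeys
its player's support bound. It is \emph{exposed} if some pure strategy earns
more than $\eps$ against it. For a mixed strategy $\bx$, let
$$P(\bx)=\{v:\ u(v,\bx)\ge1-\eps\}.$$
A vertex is \emph{active} if it covers at least one vertex. The next lemma
collects some elementary facts. Similar distinctions between low and high
payoffs are made in~\cite{CDFFJS15,DFM22}, and parts (c) and (d) are variants of
observations in~\cite{DMP09,AHLNVW15}.

\begin{lemma}\label{lem:basic}
A hard game has the following properties.
\begin{enumerate}
\item For at least one of the players, every small strategy is exposed.
\item If $\bx$ is small, then every small strategy supported on $P(\bx)$ is
exposed.
\item Both sides contain active vertices. Any two active vertices on the same
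side, possibly equal, are covered by a common vertex.
\item If $j\le\min(k,\ell)$ and $\eps\ge1-\frac1j$, then $D$ has no cycle of
length at most $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Against a strategy that is not exposed, every pure strategy is within $\eps$ of
a best response. Against any $\bx$, so is every member of $P(\bx)$. Hence two
unexposed strategies form an $\eps$-WSNE, and so do $\bx$ and an unexposed
strategy supported on $P(\bx)$. This gives (a) and (b).

For (c), let $v$ and $v'$ cover $w$ and $w'$, respectively. Then
$v,v'\in P(\frac12w+\frac12w')$. By (b), some vertex earns more than
$\eps\ge\frac12$ against $\frac12v+\frac12v'$, and so it covers both $v$ and
$v'$. A hard game has an arc, since otherwise any pair of pure strategies is an
equilibrium. The head of this arc is active, and a vertex that covers it is an
active vertex on the other side.

For (d), a cycle of length at most $j$ in $D$ gives a closed walk of length at
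most $2j$ in $G$. So $G$ has a cycle of length $2i$ for some $i\le j$. If both
players play uniformly on this cycle, then each strategy used earns at least
$\frac1i\ge1-\eps$. This is an $\eps$-WSNE of type $(k,\ell)$.\qed
\end{proof}

These properties let us transfer either one of the two support bounds to $D$.

\begin{lemma}\label{lem:one}
Take a hard game and let $h\in\{k,\ell\}$. There is a non-empty set
$X\subseteq R$ such that, for every distribution $\mu$ on $X$ with support of
cardinality at most $h$, some $r\in X$ has $\mu(N^-(r))>\eps$.
\end{lemma}
\begin{proof}
We use parts (b) and (c) of Lemma~\ref{lem:basic}. First let $h=k$. Fix an
active column $c_0$, and let $X=P(c_0)$ be the non-empty set of rows that cover
it. The strategy $\mu$ is exposed, so some column $c$ has $u(c,\mu)>\eps$. As
$c$ is active, some row $r$ covers both $c$ and $c_0$. Then $r\in X$, and
$N^-(r)$ contains every row covered by $c$.

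Now let $h=\ell$. Let $X$ be the set of active rows, and fix $r_0\in X$. For
each $x\in X$ choose a column $c(x)$ that covers both $x$ and $r_0$. Let $\bq$
be the distribution of $c(x)$ when $x$ is drawn from $\mu$. It is small and
supported on $P(r_0)$, so some row $r$ has $u(r,\bq)>\eps$. This row is active,
and $x\in N^-(r)$ whenever $r$ covers $c(x)$.\qed
\end{proof}

In the other direction, we have a standard consequence of the minimax theorem,
familiar from tournament games~\cite{FR95}.

\begin{lemma}\label{lem:half}
A non-empty digraph with no loops or digons has a distribution $\mu$ on its
vertices such that $\mu(N^-(y))\le\frac12$ for every vertex $y$.
\end{lemma}
\begin{proof}
Put $M_{xy}=1$ and $M_{yx}=-1$ for each arc $(x,y)$, and let all other entries
be $0$. The matrix $M$ is skew-symmetric, so the zero-sum game that it defines
has value $0$. Thus there is a distribution $\mu$ with
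$\sum_x\mu(x)M_{xy}\le0$ for all $y$. This says that
$\mu(N^-(y))\le\mu(N^+(y))$, and these two sets are disjoint.\qed
\end{proof}

We can already show that one player never needs more than two strategies.

\begin{theorem}\label{thm:two}
Every win-lose game has a $\frac12$-WSNE in which the column player uses at most
two strategies. It also has one in which the row player uses at most two
strategies.
\end{theorem}
\begin{proof}
By symmetry it is enough to prove the first claim. If it fails, then the game is
hard for $\eps=\frac12$, $k=\max(m,2)$ and $\ell=2$. Take the set $X$ given by
Lemma~\ref{lem:one} for $h=k$. The conclusion of that lemma now applies to every
distribution on $X$. But $D[X]$ has no loops or digons, by
Lemma~\ref{lem:basic}(d). This contradicts Lemma~\ref{lem:half}.\qed
\end{proof}

To obtain the product $k\ell$, we must use both support bounds at once. The
difficulty is that Lemma~\ref{lem:basic}(a) applies to only one player. For the
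other player, we control only the strategies supported on a set $P(\bx)$. The
next lemma shows that one such set contains good replies to all strategies with
slightly smaller supports.

\begin{lemma}\label{lem:anchor}
Let $\frac12\le z<\eps$, let $t=\lceil1/(\eps-z)\rceil$ and let $h\ge t$.
Suppose that, for one of the players, every strategy with support of cardinality
at most $h$ is exposed. Then one of these strategies, $\bx$, has the following
property. For every strategy $\by$ of the same player with support of
cardinality at most $h/t$, some $v\in P(\bx)$ has $u(v,\by)\ge z$.
\end{lemma}
\begin{proof}
Suppose not. We define strategies $\by_1,\dots,\by_t$, each with support of
cardinality at most $h/t$, and write $\bx_j=\frac1j(\by_1+\dots+\by_j)$. Let
$\by_1$ be any pure strategy. For $j<t$, the support of $\bx_j$ has cardinality
at most $h$, so $\bx_j$ does not have the stated property. Hence we can choose
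$\by_{j+1}$ such that $u(v,\by_{j+1})<z$ for every $v\in P(\bx_j)$.

Take any pure strategy $v$ of the opponent, and put
$S_j=\sum_{i\le j}u(v,\by_i)$. We claim that $S_j\le z(j-1)+1$. This is clear
for $j=1$. If $v\in P(\bx_j)$ then, by induction, $S_{j+1}<S_j+z\le zj+1$. If
$v\notin P(\bx_j)$ then $S_j<(1-\eps)j\le zj$, and again $S_{j+1}\le zj+1$.

Consequently $u(v,\bx_t)\le z+\frac1t\le\eps$ for every $v$. So $\bx_t$ is not
exposed, although its support has cardinality at most $h$. This is a
contradiction.\qed
\end{proof}

Say that a non-empty digraph is \emph{$(K,z)$-covered} if, for every sequence
$x_1,\dots,x_K$ of vertices (repetitions allowed), there is a vertex $y$ such
that $x_i\in N^-(y)$ for at least $zK$ indices $i$.

\begin{lemma}\label{lem:product}
For all $\frac12<z<\eps<1$ there is a constant $\gamma=\gamma(\eps,z)>0$ with
the following property. If $k,\ell\ge2$ and a game is hard, then $D[X]$ is
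$(K,z)$-covered for some $X\subseteq R$ and some integer $K\ge\gamma\cdot k\ell$.
\end{lemma}
\begin{proof}
Let $z'=\frac12(z+\eps)$ and $t=\lceil1/(\eps-z')\rceil$. Choose a positive
integer $s$ with $z'(1-2^{-s})\ge z$, and set $\gamma=1/(4st^2)$. If
$\min(k,\ell)<st$, then Lemma~\ref{lem:one} gives the result with
$K=\max(k,\ell)$. So assume that $k,\ell\ge st$.

We first find non-empty sets $X\subseteq R$ and $Y\subseteq C$ such that
\begin{itemize}
\item[(i)] against any distribution on at most $k/t$ rows of $X$, some column of
$Y$ earns at least $z'$;
\item[(ii)] against any distribution on at most $\ell/t$ columns of $Y$, some
row of $X$ earns at least $z'$.
\end{itemize}
Suppose that every small row strategy is exposed. Apply Lemma~\ref{lem:anchor}
with $z'$ and $h=k$, and set $X=R$ and $Y=P(\bx)$. That lemma gives (i), and
Lemma~\ref{lem:basic}(b) gives (ii). Otherwise, by Lemma~\ref{lem:basic}(a),
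every small column strategy is exposed. We then apply Lemma~\ref{lem:anchor}
with $z'$ and $h=\ell$, and set $X=P(\bx)$ and $Y=C$.

Let $g=\lfloor\ell/(st)\rfloor$ and $K=g\cdot\lfloor k/t\rfloor$, so that
$K\ge\gamma k\ell$. Take a sequence of $K$ rows of $X$, and divide it into $g$
groups of $\lfloor k/t\rfloor$ terms. In each group, repeat the following step
$s$ times, stopping early if no terms remain. By (i), some column of $Y$ covers
at least half of the unassigned terms of the group; assign those terms to that
column. In total, at least $(1-2^{-s})K$ terms are assigned, and at most
$gs\le\ell/t$ columns are used.

Let $\bq$ give each column a probability proportional to the number of terms
assigned to it. By (ii), some $y\in X$ has $u(y,\bq)\ge z'$. Every term assigned
to a column covered by $y$ lies in $N^-(y)$. There are at least
$z'(1-2^{-s})K\ge zK$ such terms.\qed
\end{proof}

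\noindent{\bf Proof of Theorem~\ref{thm:main}.}
Part (b) is Lemma~\ref{lem:lower}. For (a), take a hard game with at most $m$
rows, and let $z=\frac12(\frac12+\eps)$. Let $X$ and $K\ge\gamma k\ell$ be given
by Lemma~\ref{lem:product}. By Lemma~\ref{lem:basic}(d), the digraph $D[X]$ has
no loops or digons, so it has a distribution $\mu$ as in Lemma~\ref{lem:half}.

Draw $K$ rows independently from $\mu$. By Hoeffding's inequality, a given set
$N^-(y)$ with $y\in X$ contains at least $zK$ of them with probability at most
$\exp(-2(z-\frac12)^2K)$. Since $D[X]$ is $(K,z)$-covered, this event always
occurs for some $y\in X$. The union bound gives
$$\log m\ \ge\ 2\left(z-\tfrac12\right)^2K\ \ge\
2\left(z-\tfrac12\right)^2\gamma\cdot k\ell .$$
So there is no hard game when $k\ell\ge\kappa\log m$, where
$\kappa=1/\big((z-\frac12)^2\gamma\big)$.\qed

\medskip
Setting $k=\ell$ determines the worst-case support size.

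\begin{corollary}\label{cor:sqrt}
Fix $\frac12<\eps<\frac23$. The least $k$ such that every win-lose game with $m$
rows has an $\eps$-WSNE with both supports of cardinality at most $k$ is
$\Theta(\sqrt{\log m})$.
\end{corollary}

We remark that $G_k(T)$ has $\binom mk$ columns, which is polynomial in $m$ when
$k$ is constant. Duplicating a strategy does not affect the support sizes that
are needed, so this game can be made square. Hence the two ends of the trade-off
are tight for $n\times n$ win-lose games as well. If $\frac12<\eps<\frac23$ and
one support is bounded by a constant $k\ge2$, then the worst-case cardinality of
the other is $\Theta(\log n)$.

\section{A Smaller Product Suffices at $\frac23$}\label{sec:twothirds}

We now show that Theorem~\ref{thm:main}(b) fails at $\eps=\frac23$, by more than
a constant factor.

\begin{theorem}\label{thm:twothirds}
There is an absolute constant $\kappa$ such that $(k,\ell)$ is
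$(\frac23,m)$-sufficient whenever $k,\ell\ge3$, $m\ge16$ and
$k\ell\ge\kappa\cdot\log m/\log\log m$.
\end{theorem}

At $\eps=\frac23$ the two-step digraph of a hard game has no triangles either.
We need to show that this forces it to be larger.

We will use a standard fact from information theory (see~\cite{CT06}). Let
$x_1,\dots,x_K$ be independent and identically distributed, and let $Z$ be a
function of them that takes at most $N$ values. Let $J$ be an independent,
uniformly random index. Since $x_J$ is independent of $J$, the mutual
information satisfies
\begin{equation}\label{eq:info}
I(x_J;Z)\ \le\ I(x_J;Z\mid J)\ =\ \frac1K\sum_{i=1}^KI(x_i;Z)\ \le\
\frac{H(Z)}{K}\ \le\ \frac{\log N}{K}.
\end{equation}
By Pinsker's inequality, the law of $(x_J,Z)$ is then within total variation
distance $\sqrt{\log N/(2K)}$ of the product of its marginals.

\begin{theorem}\label{thm:triangle}
For all sufficiently large $K$, a $(K,0.65)$-covered digraph with no cycle of
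length at most three has more than $K^{K/1000}$ vertices.
\end{theorem}
\begin{proof}
Put $z=0.65$, $\delta=0.01$ and $d=\frac{1}{1000}\log K$. Suppose that the
vertex set $V$ satisfies $\log|V|\le dK$. We will find a closed walk of length
three, which is a contradiction.

Choose $f:V^K\to V$ so that at least $zK$ terms of each sequence are
in-neighbours of its image. Map each distribution $\mu$ on $V$ to the law of
$f(x_1,\dots,x_K)$, where the $x_i$ are drawn independently from $\mu$. This map
is continuous, so by Brouwer's theorem it has a fixed point. From now on $\mu$
denotes this fixed point.

Draw $x_1,\dots,x_K$ independently from $\mu$, and let $y=f(x_1,\dots,x_K)$ and
$x=x_J$. Call $(x,y)$ a \emph{random step}. Both $x$ and $y$ have law $\mu$.
Given any value of $y$, the pair $(x,y)$ is an arc with probability at least
$z$. Write the law of a random step as $\mu(x)\mu(y)\rho(x,y)$.
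By~(\ref{eq:info}), the expectation of $\log\rho(x,y)$ over a random step is at
most $d$. The negative part of $\log\rho(x,y)$ has expectation at most $1$,
because $\rho\log(1/\rho)\le1$. So Markov's inequality, applied to the positive
part, gives
\begin{equation}\label{eq:heavy}
\Pr[\rho(x,y)>M]\le\delta,\qquad\mbox{where }M=e^{(d+1)/\delta}=e^{100}K^{1/10}.
\end{equation}

Next we show that many pairs are joined by many paths of length two. Call an
ordered pair $(x,y)$ \emph{rich} if $\mu(N^+(x)\cap N^-(y))\ge\delta/M^2$. Draw
$K^2$ vertices $x_{ij}$ independently from $\mu$, and let
$$w_i=f(x_{i1},\dots,x_{iK}),\qquad y=f(w_1,\dots,w_K).$$
Choose $i$ and $j$ independently and uniformly, and put $x=x_{ij}$ and $w=w_i$.
The vertices $w_1,\dots,w_K$ are independent with law $\mu$. Hence $(x,w)$ and
$(w,y)$ are both random steps, and $x$ is independent of $y$ given $w$. The law
of $(x,w,y)$ is therefore
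\begin{equation}\label{eq:triple}
\mu(x)\,\mu(w)\,\mu(y)\,\rho(x,w)\,\rho(w,y).
\end{equation}
Both steps are arcs with probability at least $z^2$. By~(\ref{eq:heavy}), with
probability at least $z^2-2\delta$, both are arcs and both have $\rho\le M$.
By~(\ref{eq:triple}), the probability that this happens while $(x,y)$ is not
rich is at most $M^2\cdot\delta/M^2=\delta$. So $(x,y)$ is rich with probability
at least $z^2-3\delta$.

Now $y$ is a function of $K^2$ independent vertices, and $x$ is a uniformly
random one of them. By~(\ref{eq:info}), the law of $(x,y)$ is within total
variation distance $\sqrt{d/(2K)}=o(1)$ of $\mu\times\mu$. Thus the rich pairs
have $(\mu\times\mu)$-measure at least $z^2-3\delta-o(1)$.

A small set of middle vertices serves most of these pairs. Let
$s=\lceil M^2/\delta^2\rceil$, so that $s=O(K^{1/5})$. Draw $s$ vertices
independently from $\mu$. For a rich pair $(x,y)$, they all miss
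$N^+(x)\cap N^-(y)$ with probability at most $e^{-1/\delta}\le\delta$. So there
is a fixed set $W$ of at most $s$ vertices for which
$$F=\{(x,y):\ N^+(x)\cap N^-(y)\cap W\ne\emptyset\}$$
has $(\mu\times\mu)$-measure at least $z^2-4\delta-o(1)$.

Finally, take a single random step $(x,y)$, and let $Z=N^+(y)\cap W$. Whether
the reversed pair $(y,x)$ lies in $F$ is determined by $x$ and $Z$. Since $Z$
takes at most $2^s$ values, the law of $(x,Z)$ is within total variation
distance $\sqrt{s/(2K)}=o(1)$ of the product of its marginals. Therefore
$$\Pr[(y,x)\in F]\ \ge\ (\mu\times\mu)(F)-o(1)\ \ge\ z^2-4\delta-o(1).$$
Moreover, $(x,y)$ is an arc with probability at least $z$. As
$z+z^2-4\delta=1.0325>1$, the two events intersect when $K$ is large. This gives
an arc from $x$ to $y$ and a walk of length two from $y$ to $x$, as
required.\qed
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:twothirds}.}
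Take a game with at most $m$ rows that is hard for $\eps=\frac23$ and
$k,\ell\ge3$. By Lemma~\ref{lem:basic}(d), its two-step digraph has no cycle of
length at most three. Since $\frac12<0.65<\frac23$, Lemma~\ref{lem:product}
gives a $(K,0.65)$-covered subdigraph with $K\ge\gamma k\ell$, where $\gamma$ is
an absolute constant. By Theorem~\ref{thm:triangle}, either $K$ is bounded by an
absolute constant or $K\log K<1000\log m$. In both cases
$k\ell=O(\log m/\log\log m)$.\qed

\section{Lower Bounds on Each Support below $\frac12$}\label{sec:below}

When $\eps<\frac12$, each player has a separate requirement, which no amount of
randomization by the opponent can remove. This follows from the games
of~\cite{Alt94,FNS07} and the sampling argument of~\cite{Alt94,LMM03,KS10}. We
include the short proof to complete the picture.

\begin{proposition}\label{prop:below}
Let $0<\eps<\frac12$ and $m\ge2$. If $(k,\ell)$ is $(\eps,m)$-sufficient, then
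$k\ge(1-2\eps)m$ and $\ell\ge(1-2\eps)\lfloor\log_2m\rfloor$. Conversely,
$(m,\ell)$ is $(\eps,m)$-sufficient whenever $\ell>2\log(2m)/\eps^2$.
\end{proposition}
\begin{proof}
For the bound on $k$ we may assume that $k<m$. Take $m$ rows, and let the
columns be the sets of $k$ rows. The column player wins if her set contains the
row that is played, and otherwise the row player wins. Against a support of at
most $k$ rows, some column earns $1$. Against any $\bq$, some row earns at least
$1-k/m$. The two payoffs sum to $1$, so an $\eps$-WSNE of type $(k,\ell)$
requires $2\eps\ge1-k/m$. For the bound on $\ell$, exchange the players and use
a ground set of size $\lfloor\log_2m\rfloor$, which has at most $m$ subsets.

For the converse, take an exact equilibrium $(\bp,\bq)$ and replace $\bq$ by the
empirical distribution of $\ell$ independent samples. By Hoeffding's inequality,
with probability at least $1-2me^{-\ell\eps^2/2}>0$, the payoff of no row
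changes by more than $\eps/2$. The new pair is then an $\eps$-WSNE.\qed
\end{proof}

The two lower bounds come from different games. Indeed, if $k$ divides $m$, then
the first game has an exact equilibrium that uses only $m/k$ disjoint columns.
Our last result gives a game in which neither player can use a small support.

\begin{theorem}\label{thm:both}
\begin{enumerate}
\item For each $\eps<\frac13$ and all large $n$, there is an $n\times n$
win-lose game in which both supports of every $\eps$-Nash equilibrium, and hence
of every $\eps$-WSNE, have cardinality $\Omega(\log n)$.
\item Every win-lose game has a $\frac13$-Nash equilibrium in which one of the
two players uses a pure strategy.
\end{enumerate}
\end{theorem}

\noindent{\tt The Construction.}\\
Fix positive integers $h$ and $k$, and take a set of $hk$ colours. The game is
symmetric. A pure strategy $v$ consists of a set $S_v$ of at most $k$ colours, a
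bit $b_v$, and a list of $h$ entries. Each entry is a pair consisting of a
colour and a bit, and the bit of the first entry must be $0$.

Say that $v$ \emph{reads} $w$ if some colour in the list of $w$ lies in $S_v$.
If the two strategies played both read each other, or neither does, then both
earn $0$. Otherwise, suppose that $v$ reads $w$, and take the first entry in the
list of $w$ whose colour lies in $S_v$. If the bit of that entry equals $b_v$,
then $v$ \emph{beats} $w$; if not, then $w$ beats $v$. The winner earns $1$ and
the loser earns $0$.

\begin{lemma}\label{lem:lists}
This game has the following properties.
\begin{enumerate}
\item Against any strategy with support of cardinality at most $k$, some pure
strategy earns at least $1-\frac1h$.
\item For each pure strategy $v$ there is a random pure strategy $v^*$ such
that, for every $w$ that beats $v$, the probability that $v^*$ beats $w$ is at
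least $1-\frac2h$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $a$ be a uniformly random colour. Any set of at most $k$ colours contains
$a$ with probability at most $\frac1h$.

For (a), let $S_w$ consist of the first colours in the lists of the strategies
in the support. Let $b_w=0$, and let every entry in the list of $w$ be $(a,0)$.
Then $w$ beats each strategy $v$ in the support unless $a\in S_v$. Averaging
over $a$ gives the claim.

For (b), we obtain $v^*$ from $v$ as follows. Keep the set $S_v$, and flip $b_v$
and every bit in the list. Then delete a uniformly random entry, and insert
$(a,0)$ at the front. Let $w$ beat $v$, so that exactly one of them reads the
other.

Suppose $v$ reads $w$. Then $v^*$ reads $w$ at the same entry, and $w$ does not
read $v^*$ unless $a\in S_w$. As $b_v$ was flipped, $v^*$ beats $w$ whenever
$a\notin S_w$.

Suppose $w$ reads $v$. Then $v^*$ does not read $w$. With probability at least
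$1-\frac2h$, the deciding entry of $v$ is not deleted and $a\notin S_w$. In that
case the same entry decides between $w$ and $v^*$. Its bit was flipped, so $v^*$
beats $w$.\qed
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:both}.}
For (a), fix $h>4/(1-3\eps)$. Let $(\bp,\bq)$ be an $\eps$-Nash equilibrium of
the game above, with expected payoff $\alpha$ to the row player and $\beta$ to
the column player. Observe that $\alpha+\beta\le1$. Suppose that the support of
$\bp$ has cardinality at most $k$. By Lemma~\ref{lem:lists}(a), we have
$\beta\ge1-\frac1h-\eps$. The row player can deviate by drawing $v$ from $\bp$
and playing $v^*$. By Lemma~\ref{lem:lists}(b), this earns at least
$\beta-\frac2h$, and so $\alpha\ge\beta-\frac2h-\eps$. Hence
$$1\ \ge\ \alpha+\beta\ \ge\ 2\beta-\tfrac2h-\eps\ \ge\ 2-\tfrac4h-3\eps\ >\ 1,$$
a contradiction. By symmetry, both supports have cardinality greater than $k$.
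Each player has at most $2^{hk+1}(2hk)^h=2^{O(k)}$ strategies. So we may take
$k=\Omega(\log n)$ and duplicate strategies until each player has exactly $n$.

For (b), we start from the zero-sum game $A-B$, as in~\cite{KS10,BBM10}. We may
assume that there is no pure equilibrium. Then $G$ has an arc. Also, every
active vertex is covered, since an uncovered vertex forms a pure equilibrium
with any vertex that it covers. Isolated vertices always earn $0$, so we may
delete them. Now every vertex is covered.

Exchanging the players if necessary, we may assume that $A-B$ has non-negative
value. So there is a row strategy $\mu$ with $\mu^TA\ge\mu^TB$ in every
coordinate. Let the column $c$ be a best response to $\mu$. It earns a positive
payoff, because every row is covered. Let $\mu'$ be $\mu$ conditioned on the
rows $r$ with $A_{rc}+B_{rc}\ge1$. Only rows with $A_{rc}=B_{rc}=0$ have been
discarded. Therefore $c$ is still a best response to $\mu'$, and the row player
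still earns at least as much as the column player at $(\mu',c)$. In particular,
she earns at least $\frac12$.

Take a row $r$ that covers $c$, and let $\bp=\frac23\mu'+\frac13r$. At $(\bp,c)$
the row player earns at least $\frac23$, so she can gain at most $\frac13$. The
column player can gain nothing against $\mu'$, so she can gain at most $\frac13$
against $\bp$.\qed

\section{Conclusion}

For win-lose games with $m$ rows, we have described the sufficient pairs of
support sizes, up to constant factors, for every fixed $0<\eps<\frac23$ other
than $\frac12$. Below $\frac12$ there is a separate condition for each player.
Above $\frac12$ there is a single condition on the product. At $\frac12$ itself,
Theorem~\ref{thm:two} shows that a trade is possible, but we have not determined
its rate. Nor have we shown that the bound at $\frac23$ is tight. It would be
interesting to know whether $K^{\Omega(K)}$ in Theorem~\ref{thm:triangle} can be
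raised to $2^{K^{1+c}}$ for some $c>0$.

For $n\times n$ win-lose games with equal support bounds and
$\frac12<\eps<\frac23$, we have not found the correct exponent of $\log n$. It
lies between the $\frac13$ of~\cite{ANSV13} and our $\frac12$. By
Corollary~\ref{cor:sqrt}, a better upper bound would have to use the fact that
\emph{both} players have only $n$ strategies.

Two further questions remain. The first is to find the least $\eps$ above which
every win-lose game has an $\eps$-WSNE with at least one support of constant
size. Theorems~\ref{thm:two} and~\ref{thm:both} place it between $\frac13$ and
$\frac12$. The second is whether Theorem~\ref{thm:main}(a) holds for arbitrary
payoffs in $[0,1]$. Our proof needs every cycle of length four to give a
$\frac12$-WSNE, and this fails when the payoffs along the cycle can be less than
$1$.

\end{document}
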